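# Key Length and Key Entropy of Multi-server Secure Aggregation for Arbitrary Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spreading secure summation over several servers reduces the amount of key it needs. We ask how far this reduction can go for an arbitrary Boolean aggregation rule $f$. There are $K$ users with one input bit each, and a trusted dealer distributes the keys. The number of servers, the communication and the local computation are unrestricted. Security must be perfect against any $T\ge2$ honest-but-curious parties, users or servers.

For every fixed $T\ge 2$, the minimum *length* of the source key is $\Theta(\log C(f))$, where $C(f)$ is the circuit size of $f$. Thus logarithmic key length characterizes polynomial-size circuits, and almost every rule needs $\Theta(K)$ key bits however many servers are used.

The minimum *entropy* of the source key behaves differently. With exponentially many servers, entropy $O(T\log(KT))$ suffices for every $f$. For $2\le T\le K^{1-\gamma}$ with fixed $\gamma>0$, this is optimal up to a constant factor for the modulo-two sum, for majority and for almost every rule. For fixed $T$ and almost every rule, key length and key entropy are therefore exponentially far apart.

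## I. Introduction

In federated learning, many users contribute private data to a common aggregate. Secure aggregation reveals that aggregate and nothing else. When security is information-theoretic, it is paid for with secret random keys, and a basic task is to find how much key is needed.

For summation at a single server, $K$ users need $K-1$ source key symbols per input symbol [1]. Li, Zhang, Wan, Sun, Ji and Caire [2] divided the users among $U\ge3$ servers with $V$ users each. They showed that the optimal rate becomes $\min\{U+V+T-2,\,UV-1\}$ when one server colludes with $T$ users. This is about $2\sqrt K$ for $U=V$ and small $T$, because each server sees only a small part of the computation. Later work treats heterogeneous security constraints [3] and interactive summation without a dealer [4].

This raises a question about the architecture itself. If servers can be added freely, so that each one sees almost nothing, what limits the saving? We study the question for all Boolean rules, including votes and threshold tests, and we allow servers to collude with each other.

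The closest earlier results concern the randomness complexity of private computation.

- Without helpers and against one curious party, Kushilevitz, Ostrovsky and Rosén [5] showed that constant randomness characterizes linear-size circuits. The circuit they extract grows with the number of parties.
- With unrestricted helpers, which play the role of our servers, that connection disappears. Dittmer and Ostrovsky [6] showed that two random bits suffice for every Boolean circuit against one curious party.
- Against two parties, Gál and Rosén [7] proved an $\Omega(\log K)$ lower bound for the modulo-two sum.
- Against $T$ parties and without a dealer, Goyal, Ishai and Song [8] proved an $\Omega(T^2)$ lower bound for that sum. They also used helpers to evaluate any circuit of size $C$ with $O(T^2\log C)$ random bits.

To our knowledge, it was not known whether any dependence on circuit size is necessary when the number of helpers is unrestricted.

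### A. Summary of Contributions

- We show that a scheme secure against two parties, with a $\rho$-bit source key, yields a circuit for $f$ of size $O((\rho+1)4^\rho)$. The bound is independent of the number of servers and rounds. With a matching scheme, it gives optimal key length $\Theta(\log C(f))$ for fixed $T\ge2$.
- We construct, for every $f$, a perfectly secure scheme whose source key has entropy $O(T\log(KT))$. It uses a dealer and exponentially many servers. With probability close to one, it evaluates an unmasked circuit at a random location. A rare masked mode cancels the resulting leakage exactly.
- We prove an entropy converse that matches this construction for almost every $f$ when $2\le T\le K^{1-\gamma}$.

The first converse builds on the observation in [7] that security against two parties preserves inner products, and on the counting of views in [5]. The upper bound on key length uses known tools: shared one-time truth tables [9], [10] and masks of limited independence [8], [11]. We include its short proof because the low-entropy scheme uses the same protocol.

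*Notation.* Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\delta_v$ is the point mass at $v$. Implied constants are absolute unless a parameter is said to be fixed. "Almost every" means all but a fraction that vanishes as $K\to\infty$.

## II. Problem Formulation

User $j\in[K]$ holds a bit $w_j$, where $K\ge2$. The aggregation rule $f:\{0,1\}^K\to\{0,1\}$ is assumed to depend on all its inputs. A scheme may use any finite number of servers, which have no inputs. Every user–server pair and every server–server pair has a private two-way link.

A trusted dealer draws a finitely supported *source key* $Z_\Sigma$, independently of the inputs. Each party receives an individual key that is a function of $Z_\Sigma$. The dealer takes no further part, and there is no other randomness.

Communication takes finitely many rounds. Each message, possibly empty, is a function of the sender's input, its key and the messages it received in earlier rounds. A *slot* is a triple (round, sender, receiver). The *transcript* $\Pi(w,z)$ lists the messages in all slots for input $w$ and source key $z$. The *view* of a party consists of its input, its key and the messages on its links.

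A scheme is *$T$-secure* if it satisfies two conditions.

**Correctness.** Every server outputs $f(w)$, for every input and every value of the source key.

**Security.** For every set $\mathcal C$ of at most $T$ parties, the joint view of $\mathcal C$ has the same distribution on any two inputs that have the same value of $f$ and agree on the users in $\mathcal C$.

For uniform inputs $W$, security is equivalent to
$$I\big(\mathrm{view}_{\mathcal C};W\mid f(W),W_{\mathcal C}\big)=0.$$
Unlike in [2], $T$ counts servers as well as users.

The optimal *key length* and *key entropy* are
$$L^*(f,T)=\min\log|\operatorname{supp}Z_\Sigma|,\qquad H^*(f,T)=\inf H(Z_\Sigma),$$
taken over all $T$-secure schemes. Clearly $H^*\le L^*$. Up to two bits, $H(Z_\Sigma)$ is the least expected number of fair coin tosses needed to draw the key [12].

Let $C(f)$ be the least number of two-input Boolean gates in a circuit for $f$, so that $C(f)\ge K-1$. Let $D(f)$ be the least expected number of queries, on a uniform input, of a decision tree that computes $f$ exactly.

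## III. Main Results

**Theorem 1 (Key length).** *Let $T\ge2$.*

*(a) If $f$ has a $T$-secure scheme whose source key takes $N$ values, then $C(f)=O(N^2\log 2N)$.*

*(b) Every $f$ has a $T$-secure scheme whose source key consists of $O(T\log(T\,C(f)))$ uniform bits.*

*Consequently, as $C(f)\to\infty$,*
$$\big(\tfrac12-o(1)\big)\log C(f)\ \le\ L^*(f,T)\ \le\ O\big(T\log(T\,C(f))\big).$$

**Theorem 2 (Key entropy).** *Let $T\ge2$ and $s=\lfloor T/2\rfloor$. For every $f$,*
$$s\log\frac{D(f)^2}{sK}-1\ \le\ H^*(f,T)\ \le\ O\big(T\log(KT)\big).$$

**Corollary 1.**

1. *For fixed $T\ge2$, a sequence of rules $(f_K)$ has polynomial-size circuits if and only if $L^*(f_K,T)=O(\log K)$.*
2. *For fixed $\gamma>0$ and $2\le T\le K^{1-\gamma}$, the modulo-two sum, majority and almost every $f$ satisfy $H^*(f,T)=\Theta(T\log K)$ as $K\to\infty$.*
3. *For fixed $T\ge2$, almost every $f$ satisfies $L^*(f,T)=\Theta(K)$ and $H^*(f,T)=\Theta(\log K)$.*

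*Proof.* Part 1 follows from Theorem 1. For part 2, the sum has $D=K$ and majority has $D\ge K/2$. In general $D(f)$ is at least the average sensitivity of $f$, which exceeds $K/3$ for almost every $f$ by Chebyshev's inequality. For part 3, every $f$ has $C(f)=O(2^K)$, and almost every $f$ has $C(f)=\Omega(2^K/K)$ [13]. ∎

Theorem 1 ties a purely information-theoretic quantity to computational complexity, although all parties are computationally unbounded. For example, a superlogarithmic lower bound on $L^*(f_K,2)$ for rules in NP would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

The theorem also locates a sharp transition. Two key bits suffice against one curious party [6], whereas almost every rule needs $K/2-O(\log K)$ bits against two.

Theorem 2 shows that lower bounds on $H(Z_\Sigma)$, the usual form of converse in secure aggregation, cannot detect this dependence on circuit size. In the range of Corollary 1(2), no Boolean rule needs more key entropy than the sum does, up to a constant factor.

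Both converses rely on perfect security. If a small failure probability is allowed against a coalition fixed in advance, the dealer can simply appoint a random server to collect all inputs.

## IV. Achievability Proofs of Theorems 1 and 2

We first describe a protocol common to both schemes and prove Theorem 1(b). An example then introduces the idea behind Theorem 2, and the general construction follows.

### A. The Table Protocol

Fix a circuit with two-input gates and let $q\in\{2,3\}$. A *wire* is a circuit input or a gate output, and may be read by any number of gates.

A *labeling* assigns an injective map $\lambda_a:\{0,1\}\to\mathbb Z_q$ to every wire $a$. The output wire always has the identity labeling. If wire $a$ carries the value $v$, its *active label* is $\lambda_a(v)$.

A gate $g$ with input wires $a,b$ and output wire $c$ has a table indexed by $\mathbb Z_q^2$. For $v,v'\in\{0,1\}$, the entry at $(\lambda_a(v),\lambda_b(v'))$ is $\lambda_c(g(v,v'))$. All other entries are zero.

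Each gate has its own $m=2T+1$ servers. The dealer splits every entry into $m$ additive shares over $\mathbb Z_q$ and gives the $l$-th shares to the $l$-th server.

To evaluate a gate, its servers receive the two active input labels, which select the *active entry*. They pass along a running sum of their shares of that entry. The last server obtains the active output label and sends it to the servers of all gates that read this wire. The label of the circuit's output wire is sent to every server.

The protocol is correct for every labeling and every choice of shares. The view of a gate server is determined by the two active input labels, its $q^2$ shares, the running sum it receives and the output.

### B. Achievability Proof of Theorem 1

Take a smallest circuit for $f$ and $q=2$. On every wire except the output, let $\lambda_a(v)=v\oplus r_a$. User $j$ receives the mask of its input wire and sends the active label. Specify the shares of each entry by their first $m-1$ running sums.

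Suppose first that all masks and all these running sums are independent uniform bits. Any $T$ shares of an inactive entry are then uniform, whatever the entry is. The distribution of the shares of an active entry depends only on its value, which is an active label. A colluding user's key is determined by its input and its active label.

Hence a coalition's view can be generated from its own inputs and the active labels. Apart from the output, these labels are independent and uniform on every input. The scheme is therefore secure.

For a fixed input, each view is a function of at most $11$ of the underlying bits: three masks and eight running sums. So making the bits only $11T$-wise independent does not change the distribution of any coalition's view.

There are $B=O(T\,C(f))$ such bits. Choose a uniform polynomial of degree less than $11T$ over the field of size $2^{\lceil\log B\rceil}$, and take one bit of its value at each of $B$ distinct points. This uses $11T\lceil\log B\rceil$ uniform bits. ∎

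### C. An Example

From now on $q=3$. A wire labeling $(\lambda(0),\lambda(1))$ is one of six ordered pairs. Let $\mathsf u_6$ be uniform on these pairs and $\mathsf u_3$ uniform on $\mathbb Z_3$. Define
$$\kappa_{\theta,d}=(1-\theta)\mathsf u_6+\theta\,\delta_{(0,1)}+(d-\theta)\big(\delta_{(2,1)}-\delta_{(2,0)}\big).$$
This is a probability distribution when $0\le\theta\le\frac1{13}$ and $|d|\le\frac1{13}$. At $\theta=d=1$ it is the point mass on the identity labeling.

Under $\kappa_{\theta,d}$, a wire with value $v\in\{0,1\}$ has an active label distributed as
$$\nu_\theta+v\,d\,\Delta,\qquad\text{where }\ \nu_\theta=(1-\theta)\mathsf u_3+\theta\delta_0,\quad\Delta=\delta_1-\delta_0.\tag{1}$$
The parameter $d$ is thus invisible on wires of value $0$.

**Example 1.** Consider any number of wires, at most one of which has value $1$. Draw
$$(\theta,d)=(1,1),\quad\big(0,\tfrac1{13}\big),\quad\big(\tfrac1{13},-\tfrac1{13}\big)$$
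with probabilities $\frac1{326},\frac{156}{326},\frac{169}{326}$, respectively. Then label the wires independently according to $\kappa_{\theta,d}$.

Two wires with values $v,v'$ satisfy $vv'=0$. Their active labels therefore have the joint distribution
$$\mathbb E[\nu_\theta\otimes\nu_\theta]+v\,\mathbb E[d\,\Delta\otimes\nu_\theta]+v'\,\mathbb E[d\,\nu_\theta\otimes\Delta].$$
Since $\mathbb E[d]=\mathbb E[d\theta]=0$, the last two terms vanish. So any two active labels reveal nothing, although with probability $1/326$ no wire is masked. This probability does not depend on the number of wires.

The general scheme must also protect the tables, withstand $T$ parties, and raise the probability of the unmasked case to nearly one.

### D. General Achievability Proof of Theorem 2

Put $\varepsilon=1/(13T)$. We begin with two lemmas. The first provides a family of share distributions that, like $\kappa_{\theta,d}$, depends polynomially on $\theta$.

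**Lemma 1.** *Let $o,o^*\in\mathbb Z_3$ and $t^*=(0,\dots,0,o^*)\in\mathbb Z_3^m$. For real $\theta$ there are real signed measures $\pi^\theta_{o,o^*}$ of total mass one on $\{t\in\mathbb Z_3^m:\sum_l t_l=o\}$ with the following properties.*

*(a) $\pi^\theta_{o,o^*}$ is nonnegative for $0\le\theta\le\varepsilon$.*

*(b) $\pi^1_{o^*,o^*}=\delta_{t^*}$.*

*(c) The marginal on any $T$ or fewer shares does not depend on $o$.*

*(d) For any $k$ indices $l$, the joint measure of the shares $t_l$ and the running sums $t_1+\dots+t_{l-1}$ is a polynomial in $\theta$ of degree at most $2k$.*

*Proof.* Let $\omega=e^{2\pi i/3}$, and let $\mathbf 1$ be the all-ones vector. For $\xi\in\mathbb Z_3^m$ put
$$\operatorname{br}(\xi)=|\{l<m:\xi_l\ne\xi_{l+1}\}|.$$
This number is constant on the cosets of $\langle\mathbf 1\rangle$.

Since $m>2T$, distinct vectors of Hamming weight at most $T$ lie in distinct cosets. Extend them to a full set $\Xi$ of coset representatives. Negation fixes no nonzero coset, so we may take $\Xi=-\Xi$. On the hyperplane $\sum_l t_l=o$, define the real function
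$$\pi^\theta_{o,o^*}(t)=3^{-(m-1)}\sum_{\xi\in\Xi}\theta^{\operatorname{br}(\xi)}\omega^{\xi\cdot(t-t^*)}.$$

A character averages to zero on this hyperplane unless its index lies in $\langle\mathbf 1\rangle$. Hence, for $\zeta=\xi+h\mathbf 1$ with $\xi\in\Xi$,
$$\sum_t\pi^\theta_{o,o^*}(t)\,\omega^{-\zeta\cdot(t-t^*)}=\theta^{\operatorname{br}(\zeta)}\,\omega^{-h(o-o^*)}.\tag{2}$$

Taking $\zeta=0$ gives total mass one. For $\theta=1$ and $o=o^*$, all coefficients in (2) equal $1$, which proves (b). If $\zeta$ has weight at most $T$, then $h=0$, which proves (c). Every character of the variables in (d) has an index $\zeta$ with $\operatorname{br}(\zeta)\le2k$, so Fourier inversion proves (d).

Finally, for $0\le\theta\le\varepsilon$,
$$\sum_{\xi\in\Xi\setminus\{0\}}\theta^{\operatorname{br}(\xi)}=(1+2\theta)^{2T}-1\le e^{4/13}-1<1,$$
which proves (a). ∎

The second lemma is a standard combination of duality and hypercontractivity; compare [14].

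**Lemma 2.** *Let $\mathcal I$ be a finite set. Let real numbers $a_S$ be given for $S\subseteq\mathcal I$ with $1\le|S|\le k$, and suppose $(\sum_S a_S^2)^{1/2}\le3^{-k}$. Then there is a random vector $\sigma\in\{\pm1\}^{\mathcal I}$ with $\mathbb E\prod_{i\in S}\sigma_i=a_S$ for all these $S$.*

*Proof.* Use the uniform measure on the cube. For a polynomial $P$ of degree at most $k$, Bonami's inequality [15, Ch. 9] states that $\|P\|_4\le3^{k/2}\|P\|_2$. With Hölder's inequality $\|P\|_2^2\le\|P\|_1^{2/3}\|P\|_4^{4/3}$, it gives $\|P\|_2\le3^k\|P\|_1$.

On these polynomials, the functional $P\mapsto\sum_{S\neq\emptyset}a_S\widehat P(S)$ therefore has norm at most one with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it equals $\mathbb E[gP]$ for some $g$ with $|g|\le1$. Taking $P=1$ gives $\mathbb Eg=0$. The density $1+g$ has the required moments. ∎

#### 1) The circuit

Let $Z=(Z_1,\dots,Z_K)$ consist of $T$-wise independent uniform bits, generated from $O(T\log K)$ bits as in Section IV-B. User $j$ receives $Z_j$ and supplies $X_j=w_j\oplus Z_j$ as a circuit input with the identity labeling.

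The circuit contains $J=2^r$ copies of a decision-tree circuit, with $r$ chosen below. Such circuits have few wires of value $1$, a property also used in the study of energy complexity [16].

Copy $c$ has an enable bit $e_c$ chosen by the dealer, and additional input wires with values $e_c,e_cZ_1,\dots,e_cZ_K$. Each additional wire has its own server. That server receives the active label as its key and forwards it to the gates that read the wire.

The copy computes the following wires, with one gate each.

- For each $j$, the wires $e_cX_j$ and $e_cw_j=e_cX_j\oplus e_cZ_j$.
- For each binary string $u$ of length $j\in[K]$, the wire $p_{c,u}=e_c\,\mathbb 1[w\text{ begins with }u]$. It is computed from $e_cw_j$ and the wire of the preceding prefix, with $p_{c,\emptyset}=e_c$.
- For each $u$ of length less than $K$, the wire $b_{c,u}=p_{c,u}f(w)$. For $|u|=K-1$ it is computed as $f(u0)p_{c,u0}\vee f(u1)p_{c,u1}$. Otherwise it is computed as $b_{c,u0}\vee b_{c,u1}$.

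A balanced OR tree on the wires $b_{c,\emptyset}$, $c\in[J]$, produces the output. It equals $f(w)$ whenever some copy is enabled.

Call the wires of the copies *inner*, including their additional inputs. Call the gate outputs of the OR tree, other than its root, *top* wires. Inner and top wires together are *hidden*. The only other wires are the $X_j$ and the output.

Partition the hidden wires into *classes*. Within a copy, the $p$-wires of each length $j\ge1$ form a class, and so do the $b$-wires of each length. Every remaining hidden wire is a class by itself. Write $\operatorname{cl}(a)$ for the class of wire $a$.

Let $\mathcal I_c$ consist of the $5K+1$ classes of copy $c$ and the $r-1$ top wires above it, so that $|\mathcal I_c|=5K+r$. Let $v_a$ be the value of wire $a$ when all copies are enabled. For every $w$ and $Z$, the following hold.

**(P1)** Each class has at most one wire with $v_a=1$. Every top wire has $v_a=f(w)$.

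**(P2)** If only copy $c$ is enabled, a hidden wire $a$ has value $v_a\,\mathbb 1[\operatorname{cl}(a)\in\mathcal I_c]$.

#### 2) Key generation

For a table entry, let $o^*$ be its value when all labelings are the identity. Put $\beta=1/(TK)$. Independently of $Z$, the dealer chooses one of two modes.

*Plain mode, with probability $1-\beta$.* Enable one uniformly chosen copy $c$. Use identity labelings everywhere and share each entry as $(0,\dots,0,o^*)$. In this mode, define $\theta=1$ and $d_i=\mathbb 1[i\in\mathcal I_c]$ for each class $i$.

*Masked mode, with probability $\beta$.* Enable all copies. Draw $\theta\in[0,\varepsilon]$ and $d_i\in\{\pm\varepsilon\}$ as in Lemma 3 below. Label the hidden wires independently, using $\kappa_{\theta,d_{\operatorname{cl}(a)}}$ for wire $a$. Then share the entries independently, using $\pi^\theta_{o,o^*}$ for an entry of value $o$.

All measures sampled here are probability distributions, and the protocol is correct in both modes.

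**Lemma 3.** *For some $r=O(T\log(KT))$, the distribution of $(\theta,d)$ in the masked mode can be chosen so that, averaging over both modes,*
$$\mathbb E\Big[P(\theta)\prod_{i\in S}d_i\Big]=0\tag{3}$$
*for every polynomial $P$ of degree at most $21T$ and every set $S$ of at most $3T$ classes that contains an inner class.*

*Proof.* Let $n=21T$ and $\theta_k=k\varepsilon/n$ for $k=0,\dots,n$. Lagrange interpolation gives numbers $\alpha_k$ with $|\alpha_k|\le(n/\varepsilon)^n$ such that
$$P(1)=\sum_k\alpha_kP(\theta_k)\qquad\text{whenever }\deg P\le n.$$

For a set $S$ as in the statement, let $\mu_S$ be the fraction of copies $c$ with $S\subseteq\mathcal I_c$. An inner class belongs to only one copy, so $\mu_S\in\{0,1/J\}$. At most $J(5K+r)^{3T}$ of these sets have $\mu_S\neq0$. For all other nonempty sets of at most $3T$ classes, put $\mu_S=0$.

In the masked mode, choose $k$ uniformly and set $\theta=\theta_k$ and $d=\varepsilon\sigma$. Given $k$, the sign vector $\sigma$ is to have the moments
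$$\mathbb E\prod_{i\in S}\sigma_i=-\frac{1-\beta}{\beta}\,(n+1)\,\alpha_k\,\varepsilon^{-|S|}\mu_S .$$
The Euclidean norm of this list of moments is at most
$$TK(n+1)(n/\varepsilon)^n\varepsilon^{-3T}(5K+r)^{3T/2}\,2^{-r/2}=(KT)^{O(T)}(5K+r)^{3T/2}\,2^{-r/2}.$$
Take $r=\lceil c_0T\log(KT)\rceil$ with a sufficiently large absolute constant $c_0$. The norm is then at most $3^{-3T}$, so Lemma 2 supplies $\sigma$.

The plain mode contributes $(1-\beta)\mu_SP(1)$ to the left side of (3). The masked mode contributes $-(1-\beta)\mu_S\sum_k\alpha_kP(\theta_k)$. The two contributions cancel. ∎

#### 3) Security

Fix a coalition of at most $T$ parties. Let $\mathcal A$ consist of the wires adjacent to gates with a colluding server, together with the additional input wires whose servers collude. Then $|\mathcal A|\le3T$. Fix $w$, condition on $Z$, and put
$$Y=\Big(f(w),\ (X_j:\text{wire }X_j\text{ lies in }\mathcal A),\ ((w_j,Z_j):\text{user }j\text{ colludes})\Big).$$
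We show that the conditional distribution of the view depends on $(w,Z)$ only through $Y$.

Condition further on the mode, on $(\theta,d)$ and on the labeling. In both modes the entries are shared independently according to $\pi^\theta_{o,o^*}$. For the plain mode this is Lemma 1(b).

From an inactive entry the coalition sees only its own shares. By Lemma 1(c), their distribution does not depend on the value of the entry. The position and value of an active entry are the three active labels of its gate.

The view therefore has a distribution $\Gamma_\theta(\cdot\mid\ell,Y)$, where $\ell$ lists the active labels of the hidden wires in $\mathcal A$. The same product of measures from Lemma 1 defines $\Gamma_\theta$, as a signed measure, for every real $\theta$ and every $\ell$. Each table has nine entries, so Lemma 1(d) shows that $\Gamma_\theta$ has degree at most $18T$ in $\theta$.

Next, average over the labeling. In the masked mode, (1) shows that $\ell$ has the distribution
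$$\bigotimes_{a\in\mathcal A,\ a\text{ hidden}}\big(\nu_\theta+v_a\,d_{\operatorname{cl}(a)}\Delta\big).\tag{4}$$
By (P2) and $\nu_1=\delta_0$, formula (4) also holds in the plain mode.

Let $\mathcal A_1$ be the set of hidden wires in $\mathcal A$ with $v_a=1$. Expand (4), apply $\Gamma_\theta$, and average over the mode and $(\theta,d)$. The distribution of the view given $Z$ becomes
$$\sum_{S\subseteq\mathcal A_1}\mathbb E\Big[Q_{S,Y}(\theta)\prod_{a\in S}d_{\operatorname{cl}(a)}\Big].\tag{5}$$
Here $Q_{S,Y}(\theta)$ is obtained by applying $\Gamma_\theta$ to the product measure with $\Delta$ on $S$ and $\nu_\theta$ on the other hidden wires of $\mathcal A$. It has degree at most $21T$ in $\theta$, and it depends on $(w,Z)$ only through $Y$.

By (P1), the wires of each $S$ in (5) lie in distinct classes. So (3) removes every term that contains an inner wire. The remaining terms involve only top wires, and $f(w)$ determines which top wires lie in $\mathcal A_1$. Thus (5) is a function of $Y$.

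Finally, each gate reads at most one $X_j$, so $Y$ involves at most $T$ coordinates of $Z$. These are independent and uniform. Hence the distribution of $Y$ depends only on $f(w)$ and the inputs of the colluding users. The scheme is $T$-secure.

#### 4) Key entropy

We shrink the support of the masked mode using Carathéodory's theorem, as in [17].

Associate with each key assignment of that mode a $0/1$ vector indexed by triples (input, coalition, joint view), recording which views the assignment produces. There are $O(TJ2^K)$ parties, and each party's view takes $O(1)$ values. The dimension $M$ of these vectors therefore satisfies
$$\log M=O\big(T(K+r+\log T)\big).$$

Their mean is a convex combination of at most $M+1$ of them. Replace the key distribution of the masked mode by this combination. Correctness is preserved, and no coalition's view changes its distribution on any input.

The source key now consists of the mode and either $(c,Z)$ or the index of one of these assignments. Therefore
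$$H(Z_\Sigma)\le1+r+O(T\log K)+\beta\log(M+1)=O\big(T\log(KT)\big).\qquad∎$$

## V. Converse Proofs of Theorems 1 and 2

Fix a $T$-secure scheme and reference inputs $w^0,w^1$ with $f(w^b)=b$. Every link has a server at one end, so security gives the following property.

**(S)** The joint distribution of the messages in any $T$ slots is the same on input $w$ as on input $w^{f(w)}$.

### A. Converse Proof of Theorem 1

The idea is that only a few events in the transcript are linearly independent. A circuit can compute just those events and recover whatever else it needs by linear algebra.

On each input, at most $N$ transcripts have positive probability. This is the only property of $N$ that we use.

An *indicator* is a function of the transcript of the form
$$\mathbb 1[\text{a given slot contains a given message}].$$
Its *signature* is the vector of its values on the at most $2N$ transcripts possible on $w^0$ or $w^1$.

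**Lemma 4.** *A real linear relation among the signatures of indicators holds for the indicators themselves on every possible transcript of every input.*

*Proof.* Let $P$ be a linear combination of indicators with zero signature. Each term of $P^2$ involves at most two slots. By (S),
$$\mathbb E\,P(\Pi(w,Z_\Sigma))^2=\mathbb E\,P(\Pi(w^{f(w)},Z_\Sigma))^2=0.$$
So $P$ vanishes on every transcript possible on $w$. ∎

#### 1) Choosing a basis

List the indicators in order of their rounds. Keep an indicator if its signature is not in the span of those kept earlier. This selects $\phi_1,\dots,\phi_R$ with $R\le2N$. By Lemma 4, on all possible transcripts, every indicator of round $t$ is a rational linear combination of kept indicators from rounds at most $t$.

Let $\Lambda$ be a nonzero $R\times R$ minor of the matrix of kept signatures. Then $|\Lambda|\le R!\le(2N)^{2N}$. By Cramer's rule, the denominators of all coefficients in these combinations divide $\Lambda$.

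Fewer than $N$ primes exceeding $8N^2$ can divide $\Lambda$. So among the $N$ smallest primes exceeding $8N^2$ there is a prime $p\nmid\Lambda$. Chebyshev's bound on primes gives $\log p=O(\log2N)$. All the combinations remain valid modulo $p$.

#### 2) Computing from a party's history

Fix a value $z_0$ of the source key. The *history* of a party before round $t$ consists of its input bit, if it has one, and the messages it has received so far in $\Pi(w,z_0)$.

As $w$ varies, this history takes at most $4N$ values. Indeed, the distribution of the party's view depends only on its own bit and on $f(w)$. Every history therefore occurs in a possible transcript of one of at most four fixed inputs.

Represent a history by a $0/1$ vector containing the party's input bit and the indicators of its incoming slots before round $t$. Distinct histories give distinct vectors. A uniform linear form over $\mathbb F_p$ takes equal values on two distinct vectors with probability $1/p$. Since $\binom{4N}2<p$, some linear form is injective on the histories.

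By the first step, this form equals, modulo $p$, a linear form in the party's input bit and the kept indicators of rounds before $t$. It can be evaluated by at most $2N+1$ conditional additions of constants modulo $p$, using $O(N\log2N)$ gates.

Any Boolean function of the history can then be computed by comparing the result with at most $4N$ constants. This takes another $O(N\log2N)$ gates.

#### 3) The circuit

With $z_0$ fixed, each $\phi_i(\Pi(w,z_0))$ is a Boolean function of the sender's history before the round of $\phi_i$. Compute these $R$ bits in order, using the second step. The output $f(w)$ is a Boolean function of a server's history after the last round, and is computed in the same way.

The total number of gates is
$$(R+1)\cdot O(N\log2N)=O(N^2\log2N).\qquad∎$$

*Remark 1.* If users may also communicate directly, as in [8], the argument gives $C(f)=O(K^4N^2\log(2KN))$.

To see this, note that each term of $P^2$ in Lemma 4 is still seen by two parties. So on each level set of $f$, the expectation of $P^2$ is a polynomial of degree at most two in $w$. These polynomials form a space of dimension at most $K^2$. Each level set therefore has at most $K^2$ inputs such that a polynomial vanishing on them vanishes on the whole level set. Use these as reference inputs and replace $N$ by $K^2N$ throughout.

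A protocol that tosses at most $\rho$ coins has at most $2^\rho$ transcripts per input. Thus, for fixed $T\ge2$, the $O(\log C)$ bound of [8] is optimal in its own model for all rules of superpolynomial circuit size.

### B. Converse Proof of Theorem 2

Let $H=H(Z_\Sigma)$, and let $z_0$ be a most likely value of the source key. Then $\Pr[Z_\Sigma=z_0]\ge2^{-H}$.

Simulate the scheme with key $z_0$, slot by slot in order of rounds. Query $w_j$ at the first slot in which user $j$'s message, given what it has received, depends on $w_j$. At every stage the answers so far determine all messages so far. This simulation is a decision tree for $f$. If it makes $n(w)\le K$ queries on input $w$, then $\mathbb E\,n(W)\ge D(f)$ for uniform $W$.

The $i$-th query comes with a slot and two distinct candidate messages $m_i^0,m_i^1$, all determined by the earlier answers. Let $a_i$ be its answer. For an arbitrary transcript $y$, let $y_i$ be the content of that slot, and define
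$$\Psi(w,y)=\sum_{i=1}^{n(w)}\Big(\mathbb 1[y_i=m_i^{a_i}]-\mathbb 1[y_i=m_i^{1-a_i}]\Big).$$
In particular, $\Psi(w,\Pi(w,z_0))=n(w)$.

For fixed $w$, each term of $\Psi(w,\cdot)^{2s}$ involves at most $2s\le T$ slots. Property (S) gives
$$2^{-H}n(w)^{2s}\le\mathbb E\,\Psi\big(w,\Pi(w,Z_\Sigma)\big)^{2s}\le\sum_{b\in\{0,1\}}\mathbb E\,\Psi\big(w,\Pi(w^b,Z_\Sigma)\big)^{2s}.\tag{6}$$

Now fix $y$ and let $W$ be uniform. Given the earlier answers, $a_i$ is a uniform bit, and flipping it reverses the sign of the $i$-th summand. The summands, padded with zeros to length $K$, are therefore martingale differences bounded by $1$.

Replace them one at a time, starting from the last, by independent uniform signs $\sigma_i$. By convexity, no replacement decreases the $2s$-th moment. Hence
$$\mathbb E\,\Psi(W,y)^{2s}\le\mathbb E(\sigma_1+\dots+\sigma_K)^{2s}\le(2s-1)!!\,K^s\le(sK)^s.$$

Averaging (6) over $W$ and applying Jensen's inequality yields
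$$2^{-H}D(f)^{2s}\le2(sK)^s,$$
which is the lower bound of Theorem 2. ∎

## VI. Conclusion

For perfectly secure aggregation of one-bit inputs, with a dealer and unrestricted servers, the limit of the multi-server saving depends on how the key is measured. Against a fixed number $T\ge2$ of colluding parties, the optimal key length is the logarithm of the circuit size, up to a constant factor. The optimal key entropy is at most $O(T\log(KT))$ for every Boolean rule.

Two questions remain open. For rules of superpolynomial circuit size, our bounds do not determine how the key length grows with $T$. We also do not know whether logarithmic key entropy can be achieved for every rule without a trusted dealer.
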